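\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hd}{\operatorname{hd}}

\begin{document}

\title{On Compressed Sensing with spaces of finite Harmonic Dimension and related Kashin type widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev proposed to base multidimensional Compressed Sensing on the solution spaces of elliptic equations of order $2M$, to which he assigned Harmonic Dimension $M$. We develop such a theory for polynomials in the Laplacian in $\R^n$, $n\ge2$, where the data are the values of the Fourier transform on $M$ spheres. We prove that $M\ge Cs^{2/(n+1)}\log^4s$ random spheres have, with high probability, the restricted isometry property for all systems of $s$ point sources separated by a fixed multiple of the shortest wavelength, wherever they lie in space. No choice of spheres has this property with a smaller power of $s$. We deduce a Kashin type theorem. For $4p>n$, the set $\{\|\Delta^pu\|_2\le1\}$ in a bounded domain is approximated uniformly by polyharmonic functions of order $M$ with error of order $M^{-2p+n/2}$. Up to logarithms, the best polynomial in the Laplacian of order $2M$ gives $M^{-2p+(n-1)/4}$, and the best elliptic operator of order $2M$ with constant coefficients gives $M^{-2p}$.
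\end{abstract}

\section{Introduction}

Compressed Sensing (CS) has one of its sources in Kashin's theorem on widths \cite{kashin}, which showed that a random subspace can approximate a Sobolev ball in the uniform norm far better than polynomials do. In the dual language of CS, a vector with $s$ non-zero entries is recovered stably from about $s$ random measurements, up to logarithms, and these may be Fourier coefficients \cite{candestao}, \cite{donoho}, \cite{RV}.

For signals of several variables, Kounchev \cite{kounchev} (see also \cite{kounchev2}, \cite{kounchev3}) proposed to replace the finite-dimensional spaces of this theory by the spaces
\begin{equation}
X_P:=\{u\in L_2(B):Pu=0\ \text{in }B\},\label{XP}
\end{equation}
where $B\subset\R^n$ is a bounded domain and $P$ is an elliptic operator of order $2M$. The number $M$ is called the \emph{Harmonic Dimension} of $X_P$. For $M\le p$ he computed the resulting \emph{Harmonic Widths} in $L_2(B)$ of the set
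\begin{equation}
K_p^*:=\{u\in H^{2p}(B):\|\Delta^pu\|_{L_2(B)}\le1\}.\label{Kp}
\end{equation}
His motivation was CS, and a version of the theory suited to CS is the fifth open problem in \cite{kounchev}. The widths of an ellipsoid in a Hilbert space do not yet involve sparsity, so the basic question remained: \emph{what Harmonic Dimension is needed to capture all signals of sparsity $s$?}

We study this question for the operators which commute with rigid motions, that is, for the polynomials in $\Delta$. Throughout the paper $n\ge2$. If
\begin{equation}
P=(\Delta+k_1^2)(\Delta+k_2^2)\cdots(\Delta+k_M^2),\label{Helm}
\end{equation}
then $X_P$ contains the plane waves $e^{-ix\cdot\xi}$ with $|\xi|=k_j$. Testing a source $\mu$ against them gives $\widehat\mu$ on $M$ concentric spheres. These are the far field data of the inverse source problem at $M$ wave numbers. Our \textbf{main result} is that
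\begin{equation}
M\ge Cs^{2/(n+1)}\log^4s\label{rate}
\end{equation}
random wave numbers in $[0,1]$ give, with high probability, a restricted isometry for \emph{all} systems of $s$ point sources whose mutual distances exceed a fixed constant. The size of the region containing the sources does not enter. For this property the exponent $2/(n+1)$ cannot be lowered by any choice of wave numbers and weights; see Theorem \ref{TRIP}. Thus, apart from logarithms, $s^{2/3}$ wave numbers are needed in the plane and $\sqrt s$ in space. Theorem \ref{Tlattice} gives the discrete version, with recovery by $\ell_1$ minimization and with the order of the Gelfand widths up to logarithms.

The same estimate yields an analog of Kashin's theorem. For $4p>n$ the distance from $K_p^*$ to $X_P$ in the \emph{uniform} norm has the following orders, the last two up to powers of $\log M$ (Theorem \ref{TKashin}):
\[
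\begin{array}{ll}
M^{-2p+n/2}&\text{for }P=\Delta^M,\\[2pt]
M^{-2p+(n-1)/4}&\text{for the best polynomial in }\Delta,\\[2pt]
M^{-2p}&\text{for the best elliptic operator with constant coefficients.}
\end{array}
\]
The middle line is the substantial one. The other two follow quickly from known tools and are proved for comparison.

The closest earlier result is the theorem of Cand\`es--Tao \cite{candestao} and Rudelson--Vershynin \cite{RV} on random Fourier coefficients, whose logarithms were improved in \cite{bourgain}, \cite{HR}. There the number of independent random choices exceeds $s$. Measurements taken in blocks are studied in \cite{BBW}, \cite{ABB} for one fixed signal or support. The uniform theorem of \cite{AFST} for the Radon transform uses a number of angles proportional to $s$, up to logarithms. Stability of the inverse source problem with a whole interval of wave numbers is the subject of \cite{BLT}, \cite{CIL}. Restriction estimates were applied to signal recovery in \cite{IM}, where they are imposed on the set of missing frequencies. We are not aware of an earlier uniform estimate of the type (\ref{rate}).

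\subsection{The exponent $2/(n+1)$ - an explanation via wave packets}

We describe informally where the exponent comes from. Between $M$ concentric spheres there is a gap of width about $1/M$. It contains a box with one side $M^{-1}$ and $n-1$ sides $M^{-1/2}$. A wave packet with spectrum in this box is invisible, and it occupies a tube of volume $M^{(n+1)/2}$. This is Knapp's example from restriction theory.

In the other direction, the argument of Tomas \cite{tomas} shows that the energy of an $s$-sparse signal on one sphere is at most $Cs^{2/(n+1)}$ times its mean over the radii. For one fixed support, the matrix Chernoff inequality \cite{tropp} therefore gives the exponent in (\ref{rate}). The difficulty is to treat all supports at once. The usual proofs approximate the signals by a finite net, and such a net has at least $e^{cs}$ elements, while we have only $M\ll s$ random numbers.

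We approximate instead the vector of the $M$ \emph{energies} of a signal. Each energy is a quadratic form. The interactions at distances below $s^{2/(n+1)}$ define a Fourier multiplier and are easy to control. The remaining interactions can be estimated from two random samples of about $s^{2/(n+1)}$ points of the signal. These samples are much too small to approximate the signal, but they contain enough \emph{pairs} of points.

Several devices in this argument are borrowed. The splitting of the kernel is that of Tomas, in the generality of \cite{mockenhaupt}. Sampling a signal is Maurey's method, used together with symmetrization and chaining in \cite{RV}. Sampling rows and columns of a matrix appears in \cite{FKV}, the use of medians in \cite{AMS}, and approximation with relative error in \cite{bourgain}, \cite{HR}.

\subsection{Plan of the paper}

Section \ref{Sreminder} collects the results which we quote. In section \ref{Smain} we prove the main inequality for a general class of random measures. In section \ref{Ssparse} we apply it to the operators (\ref{Helm}) and prove that the exponent is sharp. Section \ref{Swidths} is devoted to Harmonic Widths. The sampling lemma on which the main inequality rests is proved in the Appendix, section \ref{Sappendix}.

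\section{Results from CS and Probability - a reminder\label{Sreminder}}

For a finite complex measure $\mu$ on $\R^n$ we write $\|\mu\|$ for its total variation and $\widehat\mu(\xi)=\int e^{-ix\cdot\xi}d\mu(x)$. A sequence $f\in\ell_1(\Z^n)$ is regarded as a measure. Then $\widehat f$ is a function on the torus $\T^n=(\R/2\pi\Z)^n$, whose normalized Haar measure is denoted by $\m$. We write $S_k$ for the sphere $|\xi|=k$ and $dS$ for surface measure. The positive constants $C,c$ may change from line to line and never depend on $s$ or $M$.

The following consequence of the restricted isometry theorem of \cite{RV} (cf. \cite{FR}, chapters $6$ and $12$) is needed only for item 3 of Theorem \ref{TKashin}.

\begin{proposition}\label{PRV}
Let $\Gamma=(\Z/N\Z)^n$, $N\ge2$, and let $L\ge1$. There is a set of at most $L$ characters of $\Gamma$ such that every function $f$ orthogonal to them satisfies
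\[
\|f\|_{\ell_2(\Gamma)}^2\le CL^{-1}\log^4|\Gamma|\ \|f\|_{\ell_1(\Gamma)}^2 .
\]
\end{proposition}

We also use four standard inequalities, see \cite{BLM} and \cite{FR}, chapters $7$ and $8$. The letters $\varepsilon_j$ denote independent random signs.

\begin{proposition}\label{Pprob}
Let $Y_1,\dots,Y_M$ be independent copies of a random element $Y$, let $\mathcal G$ be a countable class of real measurable functions with $|g|\le U$ and $\E g(Y)^2\le v$, and put
\[
S=\sup_{g\in\mathcal G}\Big|\sum_{j=1}^M\big(g(Y_j)-\E g(Y)\big)\Big|.
\]

1. (Symmetrization) $\E S\le2\,\E\sup_{g}|\sum_j\varepsilon_jg(Y_j)|$.

2. (Bernstein) If $\mathcal G$ is finite, then $\E S\le C\sqrt{Mv\log(2|\mathcal G|)}+CU\log(2|\mathcal G|)$.

3. (Talagrand, Bousquet) For $t>0$,
\[
\mathbb P(S>\E S+t)\le\exp\Big(-\frac{ct^2}{Mv+U\,\E S+Ut}\Big).
\]

4. For a finite set $\mathcal Z\subset\R^M$,
\[
\E\max_{z\in\mathcal Z}\Big|\sum_j\varepsilon_jz_j\Big|\le\sqrt{2\log(2|\mathcal Z|)}\ \max_{z\in\mathcal Z}\|z\|_2 .
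\]
\end{proposition}

\section{Sampling by random measures and the main inequality\label{Smain}}

For a finite positive measure $\sigma$ on $\T^n$ we put
\[
K_\sigma(x):=\int e^{ix\cdot\xi}d\sigma(\xi),\qquad
Q_\sigma(f):=\int|\widehat f|^2d\sigma=\sum_{x,y\in\Z^n}K_\sigma(y-x)f(x)\overline{f(y)}.
\]
For real $s\ge1$ we measure sparsity by the norm
\[
\|f\|_{(s)}^2:=\|f\|_2^2+s^{-1}\|f\|_1^2 .
\]
If $f$ has at most $s$ non-zero entries, then $\|f\|_{(s)}^2\le2\|f\|_2^2$.

\begin{definition}\label{Dtype}
Let $a>0$, $0<b\le n$ and $A\ge1$. A random positive measure $\sigma$ on $\T^n$ has \textbf{type} $(a,b)$ with constant $A$ if $\E\sigma\le A\m$ and, almost surely,
\begin{align}
|K_\sigma(x)|&\le A(1+|x|)^{-a}&&\text{for }x\in\Z^n,\label{decay}\\
\sigma\{\xi:|\xi-\xi_0|\le r\}&\le Ar^{n-b}&&\text{for }\xi_0\in\T^n,\ r>0.\label{dimension}
\end{align}
\end{definition}

Spheres of random radius will have type $(\frac{n-1}2,1)$. The same is true of the uniformly random translates of any smooth closed hypersurface with non-vanishing Gaussian curvature.

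\begin{theorem}\label{Tmain}
Let $\sigma_1,\dots,\sigma_M$ be independent copies of a random measure $\sigma$ of type $(a,b)$ with constant $A$, and put $\gamma=b/(a+b)$. There are $C_0,c_0>0$, depending only on $n,a,b,A$, with the following property. If $s\ge1$, $0<\delta\le1$, $M\ge3$ and
\[
M\ge C_0\delta^{-2}s^{\gamma}\log^4M,
\]
then with probability at least $1-\exp(-c_0\delta^2Ms^{-\gamma})$
\begin{equation}
\Big|\frac1M\sum_{j=1}^MQ_{\sigma_j}(f)-\E Q_\sigma(f)\Big|\le\delta\|f\|_{(s)}^2\qquad\text{for all }f\in\ell_1(\Z^n).\label{main}
\end{equation}
\end{theorem}

The proof depends on the following lemma, which is proved in section \ref{Sappendix}. Note that it puts no restriction on the ranks of the forms.

\begin{lemma}\label{Lsampling}
Let $I$ be a finite set, $s\ge1$, $M\ge3$ and $\Lambda>0$. For $j=1,\dots,M$ let $G_j$ be a Hermitian form and $\Phi_j$ a non-negative function on $\mathbb C^I$ such that, for all $f,g$,
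\begin{equation}
\begin{gathered}
|G_j(f,g)|^2\le\Phi_j(f)\Phi_j(g),\qquad\Phi_j(f)\le\Lambda\|f\|_{(s)}^2,\\
|G_j(f,g)|\le\frac\Lambda s\|f\|_1\|g\|_1 .
\end{gathered}\label{hyp}
\end{equation}
Put $D=\sup\{\sum_j\Phi_j(f):\|f\|_{(s)}\le1\}$. Then, with an absolute constant $C$,
\[
\E\sup_{\|f\|_{(s)}\le1}\Big|\sum_{j=1}^M\varepsilon_jG_j(f,f)\Big|\le C\sqrt{\Lambda D}\,\log^2(M|I|).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Put
\[
R=s^{1/(a+b)},\qquad\Lambda=s^\gamma=R^b=sR^{-a},\qquad\tau=\sqrt{\Lambda/M}\,\log^2M .
\]
We take $C_0\ge1$, so that $1/M\le\tau\le\delta C_0^{-1/2}\le1$. In particular $s$ and $R$ are bounded by fixed powers of $M$. Denote by $\mathcal E(f)$ the expression inside the absolute value in (\ref{main}), and by $Z$ the supremum of $|\mathcal E(f)|$ over $\|f\|_{(s)}\le1$. By continuity, all suprema below may be taken over countable sets.

\textbf{(1)} \emph{Reduction to a cube.} Let $I=\{1,\dots,N\}^n$, and define $Z_N$ in the same way as $Z$, using only those $f$ which are supported in $I$. Divide $\Z^n$ into translates of $I$, choosing at random one of the $N^n$ shifts of the standard division, and let $f_i$ be the restrictions of $f$ to the cubes. The form $\mathcal E$ is translation invariant and $\sum_i\|f_i\|_{(s)}^2\le\|f\|_{(s)}^2$. Hence $|\sum_i\mathcal E(f_i)|\le Z_N\|f\|_{(s)}^2$.

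Two points $x,y$ fall into different cubes with probability at most $\min(1,n|x-y|/N)$. By (\ref{decay}), the average of $\sum_i\mathcal E(f_i)$ over the shifts therefore differs from $\mathcal E(f)$ by at most $CN^{-\min(a,1)}\|f\|_1^2$. With $N=\lceil(sM)^{1/\min(a,1)}\rceil$ we obtain
\begin{equation}
Z\le Z_N+C/M,\qquad\log(M|I|)\le C\log M.\label{cube}
\end{equation}

\textbf{(2)} \emph{Splitting of the kernel.} Fix an even $\chi\in C_c^\infty(\R^n)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Let $V(\xi)=\sum_{x\in\Z^n}\chi(x/R)e^{-ix\cdot\xi}$. This function is real, and Poisson summation gives $|V(\xi)|\le CR^n(1+R|\xi|)^{-n-1}$ on $[-\pi,\pi]^n$. Summing (\ref{dimension}) over the balls of radii $2^l/R$, and using $\E\sigma\le A\m$, we get
\begin{equation}
|V|*\sigma_j\le C\Lambda,\qquad\E\,(|V|*\sigma_j)\le C\qquad\text{on }\T^n.\label{Vbound}
\end{equation}
Define
\begin{align*}
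G_j(f,g)&=\int\widehat f\,\overline{\widehat g}\,d\sigma_j-\int\widehat f\,\overline{\widehat g}\,(V*\sigma_j)\,d\m,\\
\Phi_j(f)&=\int|\widehat f|^2d\sigma_j+\int|\widehat f|^2(|V|*\sigma_j)\,d\m .
\end{align*}
The first inequality in (\ref{hyp}) is the Cauchy--Schwarz inequality. The kernel of $G_j$ is $(1-\chi(x/R))K_{\sigma_j}(x)$, which is bounded by $AR^{-a}=A\Lambda/s$. Finally,
\begin{equation}
Q_{\sigma_j}(f)=G_j(f,f)+\int|\widehat f|^2(V*\sigma_j)\,d\m,\label{split}
\end{equation}
so (\ref{Vbound}) gives $Q_{\sigma_j}(f)\le\Phi_j(f)\le C\Lambda\|f\|_{(s)}^2$. Thus (\ref{hyp}) holds with $C\Lambda$ in place of $\Lambda$.

\textbf{(3)} \emph{Short distances.} Let $W$ be either $V$ or $|V|$. By (\ref{Vbound}), the random variables $(W*\sigma_j)(\xi)$ are bounded by $C\Lambda$ and have second moments at most $C\Lambda$. As functions of $\xi$ they have Lipschitz constants at most $CR^{n+1}$. Up to an error $1/M$, we may therefore restrict $\xi$ to a fixed set of $M^C$ points. Bernstein's inequality gives
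\begin{equation}
\E\Big\|\frac1M\sum_{j}W*\sigma_j-\E(W*\sigma)\Big\|_\infty
\le C\sqrt{\frac{\Lambda\log M}M}+C\frac{\Lambda\log M}M\le C\tau.\label{near}
\end{equation}

\textbf{(4)} \emph{Long distances.} Let $D$ be the quantity in Lemma \ref{Lsampling} for the forms $G_j,\Phi_j$ restricted to $\mathbb C^I$. Since $\E Q_\sigma(f)\le A\|f\|_2^2$, we have
\[
D\le M(A+Z_N)+\Big\|\sum_j|V|*\sigma_j\Big\|_\infty .
\]
Hence $\E D\le CM(1+\E Z_N)$, by (\ref{Vbound}) and (\ref{near}). We estimate the first term of (\ref{split}) by symmetrization and by Lemma \ref{Lsampling}, applied for fixed $\sigma_1,\dots,\sigma_M$. The second term is estimated by (\ref{near}) with $W=V$. Using (\ref{cube}), we obtain
\[
\E Z_N\le\frac CM\sqrt{\Lambda\,\E D}\,\log^2M+C\tau\le C\tau\sqrt{1+\E Z_N}.
\]
As $\E Z_N$ is finite and $\tau\le1$, it follows that $\E Z_N\le C\tau$. Then $\E Z\le C\tau\le\delta/2$, provided $C_0$ is large.

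\textbf{(5)} \emph{Concentration.} For $\|f\|_{(s)}\le1$ we have $0\le Q_\sigma(f)\le C\Lambda$ and $\E Q_\sigma(f)^2\le C\Lambda$. Talagrand's inequality, with $S=MZ$ and $t=\delta M/2$, gives $\mathbb P(Z>\delta)\le\exp(-c_0\delta^2M/\Lambda)$.
\end{proof}

\section{Sparse signals and spaces of Harmonic Dimension $M$\label{Ssparse}}

From now on $\gamma=2/(n+1)$. For $k$ in a bounded interval, the classical estimate of the Bessel function gives
\begin{equation}
\Big|\int_{S_k}e^{ix\cdot\xi}dS(\xi)\Big|\le Ck^{n-1}(1+k|x|)^{-(n-1)/2}\le C(1+|x|)^{-(n-1)/2}.\label{bessel}
\end{equation}
Moreover, the part of $S_k$ in a ball of radius $r$ has area at most $Cr^{n-1}$. We first remove the lattice from Theorem \ref{Tmain}.

\begin{corollary}\label{Cmeasures}
There are $C,c>0$, depending only on $n$, with the following property. Let $s\ge1$, $0<\delta\le1$, $M\ge3$ and $M\ge C\delta^{-2}s^\gamma\log^4M$. Let $k_1,\dots,k_M$ be independent and uniform in $[0,1]$. Then, with probability at least $1-\exp(-c\delta^2Ms^{-\gamma})$, every finite complex measure $\mu$ on $\R^n$ satisfies
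\begin{equation}
\Big|\frac1M\sum_{j=1}^M\int_{S_{k_j}}|\widehat\mu|^2dS-\int_{|\xi|\le1}|\widehat\mu|^2d\xi\Big|
\le\delta\Big(\int_{|\xi|\le2}|\widehat\mu|^2d\xi+\frac{\|\mu\|^2}s\Big).\label{plancherel}
\end{equation}
\end{corollary}

\begin{proof}
The surface measure of $S_k$, regarded on $\T^n$, has type $(\frac{n-1}2,1)$, and its expectation is Lebesgue measure on the unit ball. Take a Schwartz function $\psi$ with $0\le\widehat\psi\le1$, $\widehat\psi=1$ for $|\xi|\le1$ and $\widehat\psi=0$ for $|\xi|\ge2$. Let $f$ be the restriction of $\mu*\psi$ to $\Z^n$. Then $\|f\|_1\le C\|\mu\|$ and $\widehat f=\widehat\mu\widehat\psi$ on $[-\pi,\pi]^n$, so that $\|f\|_2^2\le\int_{|\xi|\le2}|\widehat\mu|^2$. It remains to apply Theorem \ref{Tmain} with $\delta/C$ in place of $\delta$.
\end{proof}

We say that $\mu=\sum_i\alpha_i\delta_{x_i}$ is an \textbf{$(s,\rho)$-source} if it has at most $s$ atoms $x_i\in\R^n$ and their mutual distances are at least $\rho$. A positive measure $\sigma$ on $\R^n$ is a \textbf{restricted isometry} with parameters $(s,\rho,\delta)$ if every $(s,\rho)$-source satisfies
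\begin{equation}
(1-\delta)\|\alpha\|_2^2\le\int|\widehat\mu|^2d\sigma\le(1+\delta)\|\alpha\|_2^2 .\label{RIP}
\end{equation}
Let $v_n$ be the volume of the unit ball.

\begin{theorem}\label{TRIP}
Let $n\ge2$, $0<\delta<1$ and $s\ge2$.

1. There are $\rho,C,c>0$, depending only on $n$ and $\delta$, with the following property. If $M\ge Cs^{2/(n+1)}\log^4s$ and $k_1,\dots,k_M$ are independent and uniform in $[0,1]$, then with probability at least $1-\exp(-cMs^{-2/(n+1)})$ the measure
\[
\sigma=\frac1{v_nM}\sum_{j=1}^MdS|_{S_{k_j}}
\]
is a restricted isometry with parameters $(s,\rho,\delta)$.

2. Let $\rho\ge1$, and let $\sigma$ be any positive measure carried by $M$ spheres of radii at most $1$. If $\sigma$ is a restricted isometry with parameters $(s,\rho,\delta)$, then $M\ge c(n,\rho,\delta)\,s^{2/(n+1)}$.
\end{theorem}

\begin{proof}
1. Let $\mu$ be an $(s,\rho)$-source with $\rho\ge1$. For $W\in C_c^\infty(\R^n)$, Schur's test and the rapid decay of $\widehat W$ give
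\[
\Big|\int|\widehat\mu|^2W\,d\xi-\|\alpha\|_2^2\int W\,d\xi\Big|\le C_W\rho^{-n-1}\|\alpha\|_2^2 .
\]
One fixed choice of $W$ shows that $\int_{|\xi|\le2}|\widehat\mu|^2\le C(n)\|\alpha\|_2^2$. Also $\|\mu\|^2\le s\|\alpha\|_2^2$. Next take a smooth minorant and a smooth majorant of the indicator of the unit ball, with integrals within $\delta v_n/4$ of $v_n$. For $\rho=\rho(n,\delta)$ large we get
\[
\Big|\int_{|\xi|\le1}|\widehat\mu|^2d\xi-v_n\|\alpha\|_2^2\Big|\le\frac{\delta v_n}2\|\alpha\|_2^2 .
\]
Now (\ref{RIP}) follows from Corollary \ref{Cmeasures} with $c(n)\delta$ in place of $\delta$. Its hypothesis holds when $M\ge Cs^\gamma\log^4s$ with $C$ large, because $M/\log^4M$ increases for $M\ge e^4$.

2. A source with one atom shows that $\sigma(\R^n)\ge1-\delta$. Let $R\ge1$. Every sphere is covered by $CR^{(n-1)/2}$ caps of angular radius $R^{-1/2}$. Hence one cap has $\sigma$-measure at least $cM^{-1}R^{-(n-1)/2}$. Let $\xi_0$ be its centre, and choose orthogonal coordinates $\xi=(\xi_1,\xi')$ with the first axis normal to the sphere at $\xi_0$. On the cap, the first component of $\xi-\xi_0$ has size at most $R^{-1}$ and the remaining part has size at most $R^{-1/2}$.

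Let $\mu=\sum e^{ix\cdot\xi_0}\delta_x$, summed over the points $x\in\rho\Z^n$ with $|x_1|\le R/4$ and $|x'|\le\sqrt R/4$. Their number $N$ lies between $cR^{(n+1)/2}$ and $CR^{(n+1)/2}$. On the cap $|x\cdot(\xi-\xi_0)|\le1/2$, so $|\widehat\mu|\ge N/2$ there. If $N\le s$, then (\ref{RIP}) gives
\[
cN^2M^{-1}R^{-(n-1)/2}\le2N,
\]
and therefore $M\ge cR$. We take $R=c's^\gamma$, with $c'$ so small that $N\le s$. If this $R$ is less than $1$, the assertion is trivial.
\end{proof}

\begin{remark}
Curvature is essential. If $\sigma$ is carried by $M$ hyperplanes, the proof of item 2, with $s$ points on a normal line, shows that (\ref{RIP}) forces $M\ge cs$. In the plane this applies to the radial lines of tomography.
\end{remark}

We turn to discrete signals $f\in\ell_1(\Z^n)$. Since $\widehat f$ is periodic, we keep only those parts of the spheres which lie in a fixed neighbourhood of the period cube:
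\[
\Sigma=\Sigma(k_1,\dots,k_M):=(-4,4)^n\cap\bigcup_{j=1}^MS_{k_j}.
\]
Fix $\omega\in C_c^\infty((-4,4)^n)$ with $\omega\ge0$ and $\sum_{y\in\Z^n}\omega(\xi+2\pi y)=1$. We measure the data $\mathcal Af=\widehat f|_\Sigma$ by
\[
\|\mathcal Af\|^2=\frac{4\sqrt n}{(2\pi)^nM}\sum_{j=1}^M\int_{S_{k_j}}|\widehat f|^2\omega\,dS .
\]
Let $e_s(f)$ be the $\ell_1$ distance from $f$ to the sequences with at most $s$ non-zero entries.

The unit ball of $\ell_1(\Z^n)$ is not compact in $\ell_2(\Z^n)$, so its usual Gelfand widths do not tend to zero. Counting spheres in place of functionals leads to a useful quantity.

\begin{definition}
The \textbf{spherical Gelfand width} of this ball is
\[
g_M:=\inf_{k_1,\dots,k_M>0}\ \sup\{\|f\|_2:\|f\|_1\le1,\ \widehat f=0\text{ on }\Sigma\}.
\]
\end{definition}

Since $f$ and $-f$ in this definition have the same data, $g_M$ is a lower bound for the worst error of every method of recovery from $\widehat f|_\Sigma$.

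\begin{theorem}\label{Tlattice}
Let $n\ge2$. The constants below depend only on $n$ and $\omega$.

1. Let $s\ge2$ be an integer, $M\ge Cs^{2/(n+1)}\log^4s$, and let $k_1,\dots,k_M$ be independent and uniform in $[0,4\sqrt n]$. With probability at least $1-\exp(-cMs^{-2/(n+1)})$, all $f,g\in\ell_1(\Z^n)$ with $\|g\|_1\le\|f\|_1$ satisfy
\begin{equation}
\|f-g\|_2\le\frac{e_s(f)}{\sqrt s}+3\|\mathcal A(f-g)\|.\label{recovery}
\end{equation}
In particular, every $f$ with at most $s$ non-zero entries is the unique sequence of least $\ell_1$ norm with the data $\mathcal Af$.

2. For $M\ge3$,
\[
cM^{-(n+1)/4}\le g_M\le CM^{-(n+1)/4}\log^{n+1}M .
\]
\end{theorem}

\begin{proof}
1. Project the measure $4\sqrt n(2\pi)^{-n}\omega\,dS|_{S_k}$ to $\T^n$. Its expectation is $\m$. It has type $(\frac{n-1}2,1)$, because the factor $\omega$ convolves the function in (\ref{bessel}) with a Schwartz function. Theorem \ref{Tmain}, with $\delta=1/2$ and with $16s$ in place of $s$, gives
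\begin{equation}
\|h\|_2\le\sqrt2\,\|\mathcal Ah\|+\frac{\|h\|_1}{4\sqrt s}\qquad\text{for all }h\in\ell_1(\Z^n).\label{NSP}
\end{equation}
The rest is the standard argument of CS. Let $h=g-f$, and let $T$ carry the $s$ largest entries of $f$. From $\|g\|_1\le\|f\|_1$ we get $\|h_{T^c}\|_1\le\|h_T\|_1+2e_s(f)$. Hence $\|h\|_1\le2\sqrt s\|h\|_2+2e_s(f)$. Substituting in (\ref{NSP}) gives (\ref{recovery}).

2. For large $M$ the upper bound follows from (\ref{NSP}), with $s$ the integer part of $c(M/\log^4M)^{(n+1)/2}$. For bounded $M$ it follows from $g_M\le1$.

For the lower bound let the $k_j$ be arbitrary. Some open subinterval of $[1,2]$ of length $1/(M+1)$ contains none of them. Let $k$ be its midpoint. Fix a smooth $\beta\ne0$ supported in the ball of radius $1/10$ about the origin, and define $f$ by
\[
\widehat f(\xi)=\beta\big(M(\xi_1-k),\sqrt M\xi'\big)\qquad\text{for }\xi\in[-\pi,\pi]^n .
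\]
On the support of this bump we have $\big||\xi|-k\big|<1/(4M)$. Its other periodic copies miss $(-4,4)^n$, since $2\pi-2>4$. Thus $\widehat f=0$ on $\Sigma$. Finally,
\[
|f(x)|\le CM^{-(n+1)/2}\big(1+|x_1|/M+|x'|/\sqrt M\big)^{-n-1},
\]
so $\|f\|_1\le C$, while $\|f\|_2=cM^{-(n+1)/4}$.
\end{proof}

\begin{remark}
The data of $f$ determine those of the difference $f(\cdot+(1,0,\dots,0))-f$, and this difference determines $f$. Hence one system of $CN^{2/3}\log^4N$ circles allows exact recovery of all piecewise constant $N\times N$ images with $O(N)$ edge pixels.
\end{remark}

\section{Generalization of Kashin's result about widths\label{Swidths}}

Let $B\subset\R^n$ be a bounded domain, and let $X_P$ and $K_p^*$ be given by (\ref{XP}) and (\ref{Kp}). We put
\[
\dist_\infty(X_P,K_p^*):=\sup_{u\in K_p^*}\ \inf_{w\in X_P}\|u-w\|_{L_\infty(B)} .
\]

\begin{definition}
The \textbf{uniform Harmonic Width} $\hd_M^{\Delta}(K_p^*)$ is the infimum of $\dist_\infty(X_P,K_p^*)$ over all $P=q(-\Delta)$, where $q$ is a complex polynomial of degree $M$. The width $\hd_M^{\mathrm{const}}(K_p^*)$ is the infimum over all elliptic $P$ of order $2M$ with constant coefficients.
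\end{definition}

\begin{theorem}\label{TKashin}
Let $n\ge2$, $4p>n$ and $M\ge\max(p,3)$. With constants depending only on $n,p,B$ the following hold.

1. $cM^{-2p+n/2}\le\dist_\infty(X_{\Delta^M},K_p^*)\le CM^{-2p+n/2}$.

2. $cM^{-2p+(n-1)/4}\le\hd_M^{\Delta}(K_p^*)\le CM^{-2p+(n-1)/4}\log^{n+1}M$.

3. $cM^{-2p}\le\hd_M^{\mathrm{const}}(K_p^*)\le CM^{-2p}\log^2M$.
\end{theorem}

\begin{proof}
Translations and dilations of $B$ change only the constants. Both widths decrease with $M$, since $X_P\subset X_{\Delta P}$. So, once item 1 is known, it suffices for the upper bounds in items 2 and 3 to find operators of order at most $CM$.

\textbf{(1)} \emph{Duality.} For the upper bounds we assume that $B$ lies in the unit ball. Let $u\in K_p^*$. Extend $\Delta^pu$ by zero, convolve it with a fundamental solution of $\Delta^p$, and multiply by a fixed cutoff function which equals $1$ on the unit ball and is supported in $|x|<2$. By elliptic regularity the resulting function $v$ satisfies $\|v\|_{H^{2p}(\R^n)}\le C$, and $\Delta^p(u-v)=0$ in $B$. All our operators will contain the factor $\Delta^p$, so only $v$ has to be approximated.

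Since $4p>n$, the functions $v$ form a relatively compact set in $C(\overline B)$. By the Hahn--Banach theorem, their uniform distance from a subspace $Y\subset C(\overline B)$ is at most
\begin{equation}
C\sup\Big\{\|\mu\|_{H^{-2p}(\R^n)}:\operatorname{supp}\mu\subset\overline B,\ \|\mu\|\le1,\ \int w\,d\mu=0\text{ for }w\in Y\Big\}.\label{dual}
\end{equation}

\textbf{(2)} \emph{Upper bound in item 1.} If $P$ contains the factor $\Delta^M$, we may include in $Y$ all polynomials of degree less than $2M$. Taylor's formula then gives $|\widehat\mu(\xi)|\le|\xi|^{2M}/(2M)!\le4^{-M}$ for $|\xi|\le M/e$. With $\lambda_l=2^lM/e$ it follows that
\begin{equation}
\|\mu\|_{H^{-2p}}^2\le C\,16^{-M}+C\sum_{l\ge1}\lambda_l^{-4p}\int_{|\xi|\le\lambda_l}|\widehat\mu|^2d\xi .\label{dyadic}
\end{equation}
The integrals are at most $C\lambda_l^n$, which proves the upper bound in item 1.

\textbf{(3)} \emph{Upper bound in item 2.} We claim that for every $\lambda>0$ and every integer $L\ge3$ there are $L$ spheres $S_k$ such that each finite measure whose Fourier transform vanishes on them satisfies
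\begin{equation}
\int_{|\xi|\le\lambda}|\widehat\mu|^2d\xi\le C\lambda^n\Big(\frac{\log^4L}L\Big)^{(n+1)/2}\|\mu\|^2 .\label{null}
\end{equation}
By dilation let $\lambda=1/2$, and put $s=c(L/\log^4L)^{(n+1)/2}$ with $c$ small. If $s<1$, the claim is trivial. Otherwise choose $L$ radii for which (\ref{plancherel}) holds with $\delta=1/2$. Apply it to $\mu*\psi$, where $\widehat\psi$ is smooth, supported in the unit ball and equal to $1$ for $|\xi|\le1/2$. We get $\int|\widehat\mu\widehat\psi|^2\le\|\mu*\psi\|^2/s$, which gives (\ref{null}).

For each $l$ with $L_l:=\lfloor M/l^2\rfloor\ge3$ take the spheres provided by (\ref{null}) for $\lambda=\lambda_l$, $L=L_l$. Their total number is at most $2M$. Let $P=\Delta^M\prod(\Delta+k^2)$, where $k$ runs over their radii, and add the corresponding plane waves to $Y$. Then
\[
\int_{|\xi|\le\lambda_l}|\widehat\mu|^2d\xi\le C\lambda_l^n\Big(\frac{l^2\log^4M}M\Big)^{(n+1)/2}\qquad\text{for all }l\ge1,
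\]
the case $L_l<3$ being trivial. Since $4p>n$, the series (\ref{dyadic}) gives
\[
\|\mu\|_{H^{-2p}}^2\le CM^{-4p+(n-1)/2}\log^{2(n+1)}M,
\]
as required.

\textbf{(4)} \emph{Upper bound in item 3.} Regard $v$ and $\mu$ as periodic. Then (\ref{dual}) holds with the norm of $H^{-2p}(\T^n)$. Let $Y$ be spanned by the functions $e^{-ix\cdot y}$, $y\in\Omega$, where $\Omega\subset\Z^n$ contains all $y$ with $|y|_\infty\le M$ and the further points chosen below.

For $l\ge1$ put $N=2^lM$. Let $F$ be the Fej\'er kernel with coefficients $F_y=\prod_i(1-|y_i|/2N)_+$, and let $\Gamma\subset\T^n$ be the grid with $4N$ points in each direction. The function $f=|\Gamma|^{-1}(\mu*F)|_\Gamma$ satisfies $\|f\|_1\le1$. Its discrete Fourier transform at $y\in[-2N,2N)^n$ is $F_y\widehat\mu(y)$. By Proposition \ref{PRV}, adding at most $M^n/l^2$ points to $\Omega$ ensures
\[
\sum_{|y|_\infty\le N}|\widehat\mu(y)|^2\le4^n|\Gamma|\,\|f\|_2^2\le C2^{ln}l^2\log^4N .
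\]
If $M^n/l^2<1$, this holds without adding any points. Summation over $l$ gives $\|\mu\|_{H^{-2p}(\T^n)}\le CM^{-2p}\log^2M$, and $|\Omega|\le CM^n$.

By the compactness noted in step (1), a small enough perturbation of the points of $\Omega$ in $\R^n$ increases the error of approximation by at most $M^{-2p}$. Choose $M'\le CM$ so that the even polynomials of degree less than $2M'$ form a space of dimension at least $|\Omega|$. After a generic perturbation, interpolation on $\Omega$ by this space is possible. Let $T$ interpolate $|\xi|^{2M'}$. Then $P=\Delta^p\big((-\Delta)^{M'}-T(-i\partial)\big)$ is elliptic and $Y\subset X_P$.

\textbf{(5)} \emph{Lower bound in item 1.} From now on we assume $B\supset[-4,4]^n$. Fix a radial function $\beta\in C_c^\infty(\{|x|<1\})$ with $0\le\beta\le1=\beta(0)$, and let $u(x)=\beta(7Mx)$. Then $\|\Delta^pu\|_2=CM^{2p-n/2}$.

Suppose that $\Delta^Mw=0$ and $|u-w|\le1/4$ in $B$. The mean of $w$ over the sphere $|x|=r\le1$ is an even polynomial in $r$ of degree less than $2M$, bounded by $5/4$ on $[-1,1]$. By Bernstein's inequality for polynomials, its derivative is bounded by $3M$ on $[0,1/2]$. But its values at $0$ and $1/(7M)$ differ by at least $1/2$. This contradiction gives the lower bound.

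\textbf{(6)} \emph{Lower bounds in items 2 and 3.} Suppose that $0\ne\mu\in C_c^{2p}(B)$ and $\int w\mu\,dx=0$ for all $w\in X_P$. Testing with the element $\overline\mu/\|\Delta^p\mu\|_2$ of $K_p^*$ gives
\begin{equation}
\dist_\infty(X_P,K_p^*)\ge\frac{\|\mu\|_2^2}{\|\Delta^p\mu\|_2\,\|\mu\|_1}.\label{lower}
\end{equation}
Item 2 now follows from Lemma \ref{Lpacket} below.

For item 3 let $g(x)=\prod_i(\cos x_i)^{2M+2p+2}$ on $[-\pi/2,\pi/2]^n$ and $g=0$ elsewhere. Put $\mu=P(-\partial)g$. This function is non-zero, belongs to $C_c^{2p}(B)$ and annihilates $X_P$. On the cube it is a trigonometric polynomial of period $\pi$ and degree at most $CM$. Hence $\|\Delta^p\mu\|_2\le CM^{2p}\|\mu\|_2$ and $\|\mu\|_1\le C\|\mu\|_2$, and (\ref{lower}) completes the proof.
\end{proof}

It remains to construct a wave packet which has compact support and is exactly orthogonal to $X_P$, whether the roots of $q$ are real or complex. We transport a one-dimensional solution of this problem by the wave equation. Step (3) below is the usual estimate for a single piece of the decomposition of Seeger, Sogge and Stein \cite{SSS}.

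\begin{lemma}\label{Lpacket}
Let $q$ be a complex polynomial of degree $M\ge3$. There is $\mu\in C_c^\infty(\{|x|<4\})$ which annihilates all solutions of $q(-\Delta)w=0$ in this ball and satisfies
\[
\|\mu\|_1\le C,\qquad\|\mu\|_2^2\ge cM^{(n-1)/2},\qquad\|\Delta^p\mu\|_2^2\le CM^{4p+(n-1)/2}.
\]
The constants depend only on $n$ and $p$.
\end{lemma}

\begin{proof}
\textbf{(1)} Consider the even functions
\[
\phi(t)=\sum_{2M\le|j|\le3M}\alpha_je^{ijt}\quad\text{for }|t|\le\pi,\qquad\phi(t)=0\quad\text{for }|t|>\pi .
\]
They form a space of dimension $M+1$. Divisibility of the entire function $F(z)=\int\phi(t)\cos(t\sqrt z)\,dt$ by $q(z)$ amounts to $M$ linear conditions. Choose $\phi$ satisfying them with $\sum|\alpha_j|^2=1$. Then $\|\phi\|_1\le2\pi$ and $\int|\widehat\phi|^2=4\pi^2$. We also have $|\widehat\phi(r)|^2\le4\sum_j|r-j|^{-2}$. So the integral of $|\widehat\phi|^2$ over $|r|\notin[M,4M]$ is at most $16(M+1)/M\le32<4\pi^2$, and
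\begin{equation}
\int_M^{4M}|\widehat\phi(r)|^2dr\ge c.\label{band}
\end{equation}

Fix a smooth $\psi_0\ge0$ with integral $1$ and support in $|x|\le1/10$. Put
\[
\psi=\partial_1^{2n+1}\psi_0,\qquad\psi_M(x)=M^{(n+1)/2}\psi(Mx_1,\sqrt Mx'),
\]
and define
\[
\mu=\int\phi(t)\cos(t\sqrt{-\Delta})\,\psi_M\,dt .
\]
This function is smooth, and by finite speed of propagation it is supported in $|x|\le\pi+1/10$. Its Fourier transform is $F(\xi\cdot\xi)\widehat{\psi_M}(\xi)$, so $\widehat\mu(\xi)/q(\xi\cdot\xi)$ is entire. By the Paley--Wiener division theorem (\cite{hormander}, Theorem $7.3.2$), $\mu=q(-\Delta)g$ for a distribution $g$ supported in the same ball. Hence $\mu$ annihilates the solutions.

\textbf{(2)} Write $\eta=(\xi_1/M,\xi'/\sqrt M)$, so that $\widehat\mu(\xi)=\widehat\phi(|\xi|)\widehat\psi(\eta)$. For $M\le r\le4M$, the cap $\{\xi\in S_r:\xi_1>0,\ |\xi'|\le\sqrt M\}$ has area at least $cM^{(n-1)/2}$. On it $\eta_1\ge1/2$ and $|\eta|\le5$, hence $|\widehat\psi(\eta)|\ge c$. Together with (\ref{band}), this gives the lower bound for $\|\mu\|_2$.

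In the other direction, $|\xi|^{4p}|\widehat\psi(\eta)|^2\le CM^{4p}(1+|\xi'|/\sqrt M)^{-n}$. For all $r$ and $t$, the set $\{\xi\in S_r:|\xi'|\le t\}$ has area at most $Ct^{n-1}$. Therefore
\[
\int_{S_r}|\xi|^{4p}|\widehat\psi(\eta)|^2dS\le CM^{4p+(n-1)/2}\qquad\text{for all }r>0 .
\]
Integration against $|\widehat\phi(r)|^2dr$ gives the bound for $\|\Delta^p\mu\|_2$.

\textbf{(3)} For the $L_1$ estimate it suffices to show that $\|e^{it\sqrt{-\Delta}}\psi_M\|_1\le C$ for $|t|\le\pi$. We have $|\xi|=|\xi_1|+\vartheta(\eta)$, where
\[
\vartheta(\eta)=\frac{|\eta'|^2}{|\eta_1|+\sqrt{\eta_1^2+|\eta'|^2/M}} .
\]
For $\eta_1\ne0$ the derivatives of $e^{it\vartheta}$ of order $j\le n$ are bounded by $C(1+|\eta|)^{2j}(1+|\eta_1|^{-1})^{2j}$, uniformly in $M$ and $|t|\le\pi$. The function $\widehat\psi$ is $\eta_1^{2n+1}$ times a Schwartz function. It follows that the two functions $\mathbf 1_{\{\pm\eta_1>0\}}e^{it\vartheta}\widehat\psi$ are uniformly bounded in $H^n(\R^n)$. Their inverse Fourier transforms are therefore uniformly bounded in $L_1$. These $L_1$ norms are changed neither by the substitution $\eta\mapsto\xi$ nor by the factors $e^{\pm it\xi_1}$.
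\end{proof}

\section{Appendix, Proof of Lemma \ref{Lsampling}\label{Sappendix}}

\begin{proof}
Fix $f\ne0$ with $\|f\|_{(s)}\le1$, and write $b_j=G_j(f,f)$, $\Phi_j=\Phi_j(f)$. The numbers $b_j$ are real and $|b_j|\le\Phi_j\le\Lambda$. Let $L$ be an integer with $1\le L\le2M$, and put $\eta=\Lambda/L$. We shall approximate $b=(b_j)$ by an element of a set which does not depend on $f$ and has logarithmic cardinality at most $CL\log^2(M|I|)$.

\textbf{(1)} \emph{Sampling.} On the support of $f$ define
\[
\nu(x)=\frac12\Big(\frac{|f(x)|}{\|f\|_1}+\frac{|f(x)|^2}{\|f\|_2^2}\Big),\qquad w=\frac f\nu,\qquad h=\frac{|f|^2}\nu,
\]
and let these functions vanish elsewhere. Then $\nu$ is a probability distribution. Since $\|f\|_2\le1$ and $\|f\|_1\le\sqrt s$,
\begin{equation}
\|w\|_\infty\le2\sqrt s,\qquad\|h\|_\infty\le2,\qquad\|h\|_1\le2s.\label{weights}
\end{equation}
Draw $x_1,\dots,x_L$ independently from $\nu$, and put $f'=L^{-1}\sum_iw(x_i)\delta_{x_i}$. Then $\E f'=f$. By independence, every linear or conjugate linear functional $\ell$ satisfies
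\begin{equation}
\E|\ell(f'-f)|^2\le\frac1L\sum_xh(x)|\ell(\delta_x)|^2 .\label{variance}
\end{equation}
Let $f''$ be an independent copy of $f'$. We have
\begin{equation}
G_j(f',f'')-b_j=G_j(f'-f,f)+G_j(f,f''-f)+G_j(f'-f,f''-f).\label{three}
\end{equation}

If $\|v\|_2\le1$, then $\|\sqrt h\,v\|_{(s)}^2\le4$ by (\ref{weights}). The first two conditions in (\ref{hyp}) therefore give
\[
\sum_xh(x)|G_j(\delta_x,f)|^2=\sup_{\|v\|_2\le1}|G_j(\sqrt h\,v,f)|^2\le4\Lambda\Phi_j .
\]
So each of the first two terms in (\ref{three}) has second moment at most $4\eta\Phi_j$. For the third term we apply (\ref{variance}) in each variable in turn and use the last condition in (\ref{hyp}):
\[
\E|G_j(f'-f,f''-f)|^2\le\frac1{L^2}\sum_{x,y}h(x)h(y)|G_j(\delta_x,\delta_y)|^2\le\frac{4s^2}{L^2}\cdot\frac{\Lambda^2}{s^2}=4\eta^2 .
\]

\textbf{(2)} \emph{Rounding and medians.} In $f'$ and $f''$, round the real and imaginary parts of each weight $w(x_i)$ towards zero to a multiple of $\sqrt s/(8L)$. At most $(33L)^2$ rounded values are possible. Both samples have $\ell_1$ norm at most $2\sqrt s$ before and after rounding, and each moves by at most $\sqrt s/(4L)$ in $\ell_1$. By (\ref{hyp}), $G_j(f',f'')$ changes by at most $\eta$.

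Let $Y_j$ be the real part of the rounded value of $G_j(f',f'')$. By step (1) and Chebyshev's inequality,
\begin{equation}
|Y_j-b_j|\le12\big(\sqrt{\eta\Phi_j}+\eta\big)\label{cheb}
\end{equation}
holds with probability at least $8/9$ for each $j$.

Repeat the construction independently $J$ times, where $J$ is the least odd integer with $(2/3)^J<1/M$. Let $y_j$ be the median of the $J$ values of $Y_j$. It violates (\ref{cheb}) with probability at most $2^J9^{-J/2}<1/M$. Hence there is a realization in which $y_j$ satisfies (\ref{cheb}) for all $j$. The vector $y=(y_j)$ is determined by a list of $2LJ$ points of $I$ with their rounded weights. It therefore belongs to a set of at most $(|I|(33L)^2)^{2LJ}$ vectors which does not depend on $f$.

\textbf{(3)} \emph{Removal of the additive error.} Put $z_j=y_j$ if $|y_j|>25\eta$, and $z_j=0$ otherwise. If $\Phi_j\le\eta$, then $|y_j|\le\Phi_j+24\eta\le25\eta$, so that
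\[
|z_j-b_j|=|b_j|\le\Phi_j\le\sqrt{\eta\Phi_j}.
\]
If $\Phi_j>\eta$, then $|z_j-b_j|\le|y_j-b_j|+25\eta\le49\sqrt{\eta\Phi_j}$. We have thus found a set $\mathcal Z_L\subset\R^M$, independent of $f$, and a vector $z^L\in\mathcal Z_L$ such that
\begin{equation}
\log(2|\mathcal Z_L|)\le CL\log^2(M|I|),\qquad\|z^L-b\|_2\le49\sqrt{\Lambda D/L}.\label{net}
\end{equation}

\textbf{(4)} \emph{Chaining.} Let $L$ run over $1,2,4,\dots,L_0$, where $M\le L_0<2M$. Put $z^{1/2}=0$. The second inequality in (\ref{net}) holds for $L=1/2$ as well, because $\|b\|_2^2\le\Lambda D$. Write
\[
b=(b-z^{L_0})+\sum_L(z^L-z^{L/2}).
\]
By the Cauchy--Schwarz inequality, the first term contributes at most $49\sqrt{\Lambda D}$ to $|\sum_j\varepsilon_jb_j|$. As $f$ varies, the differences $z^L-z^{L/2}$ range over at most $|\mathcal Z_L||\mathcal Z_{L/2}|$ vectors, each of length at most $C\sqrt{\Lambda D/L}$. By item 4 of Proposition \ref{Pprob}, each $L$ contributes at most $C\sqrt{\Lambda D}\log(M|I|)$ to the expected supremum. There are at most $C\log M$ values of $L$, and the lemma follows.
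\end{proof}

\section{Conclusion and open problems}

For the operators (\ref{Helm}), Harmonic Dimension $M$ corresponds to sparsity $M^{(n+1)/2}$, up to logarithms, in the senses of Theorems \ref{TRIP} and \ref{Tlattice}. This lies strictly between the $M$ of the one-dimensional theory and the $M^n$ which one would guess from the number of polynomials of degree less than $2M$. Theorem \ref{TKashin} shows that Kashin's phenomenon is present in Kounchev's hierarchy. The polyharmonic spaces themselves do not exhibit it, and invariance under rotations costs a factor $M^{(n-1)/4}$, up to logarithms.

The following questions are not settled here.

\begin{enumerate}
\item We do not know the correct powers of the logarithms, nor an explicit sequence of wave numbers which attains the exponent $2/(n+1)$.

\item Item 2 of Theorem \ref{TRIP} uses both inequalities in (\ref{RIP}). Widely separated sources radiate in several transversal directions at once, so the lower inequality alone may hold with fewer wave numbers. Do about $s^{1/n}$ suffice for it?

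\item Lemma \ref{Lsampling} uses no translation invariance. One may ask for an analog of Theorem \ref{TRIP} for operators with variable coefficients, and for random spectral clusters on a compact manifold.
\end{enumerate}

\end{document}
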